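# Order-Optimal Numbers of Integer Variables for Continuous-Time Planning of Multiple Acceleration-Bounded Quadrotors under Signal Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time planners for quadrotor teams express collision avoidance and signal temporal logic (STL) tasks by mixed-integer convex programming (MICP), usually with binary variables for every pair of agents and every spline segment. This paper determines how many integer variables are needed. The trajectories are $\mathcal C^4$ splines on a fixed horizon, with given initial states and bounded velocity and acceleration. An encoding must guarantee a positive margin and may reject only plans that have less than $\varepsilon$ to spare. For Euclidean separation of $L\ge2$ agents and sufficiently many segments, the worst-case optimum is $\Theta(L\varepsilon^{-1/4})$. An explicit polynomial-size program attains this order. It needs no further binary variables for obstacles, and $O(\log(1/\varepsilon))$ for each fixed task in a "chatter-free" fragment of STL. The optimal order is also found for every other separation norm: none is cheaper than the Euclidean norm, and the $\ell_1$-norm costs $\Theta(L\varepsilon^{-1/2})$. Finally, every formula outside the fragment requires order $\varepsilon^{-1/2}$ for some choice of its predicates, given enough segments and a long enough horizon.

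## I. INTRODUCTION

A quadrotor team can be made to satisfy an STL specification by planning references whose robustness exceeds the tracking error of a feedback controller. Yuan and Liu [1], building on [2], do this with a geometric controller and an MICP over $N$-segment Bézier splines. Their planner separates agents in the $\ell_1$-norm, which is chosen to suit MICP solvers, and contains $O(L^2N)$ clearance constraints. Each of these bounds a norm from below, so its usual big-M form requires binary variables. Since the worst-case cost of branch and bound is exponential in their number, it is natural to ask how far that number can be reduced.

Most existing encodings choose a separating facet for each pair of agents and each time step or segment [3]–[6]. The count is then at least of order $L^2N$. Logarithmic encodings [7], [8] make each disjunction cheaper but do not reduce the number of disjunctions. Encodings with variable time intervals [9] and with nonuniform splines [10] adapt the time partition to the plan.

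A different approach comes from nonconvex quadratic programming. There, the nonconvexity is moved into squares of single variables, each approximated with $O(\log(1/\varepsilon))$ binary variables; see [11] and its references. This is the closest precedent for the construction below. Applied to sampled positions, it removes the dependence on pairs but still pays a logarithmic price at every sample. For lower bounds, the general tool is the midpoint lemma of Lubin, Zadik and Vielma [12]. We know of no earlier matching bounds for continuous-time planning.

This work makes three contributions for splines with bounded velocity and acceleration and given initial states. *1)* An explicit encoding loses only $\varepsilon$ of a positive, possibly time-varying margin. For a fixed chatter-free task per agent it uses $O(L\varepsilon^{-1/4})$ binary variables, regardless of $N$ and of the obstacles. All tasks in [1] are chatter-free. *2)* For every separation norm, matching worst-case bounds are proved for sufficiently fine splines. The lower bounds allow general integers and arbitrary convex constraints. At the accuracy $\varepsilon=\Theta(N^{-2})$, the optimum is $\Theta(L\sqrt N)$ for the Euclidean norm and $\Theta(LN)$ for the $\ell_1$-norm. *3)* The chatter-free fragment is maximal: any other syntax tree has worst-case exponent $1/2$.

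The proofs also borrow packings of smooth functions [13], sigma-delta quantization [14], lifting to a paraboloid [15], and the bounded variability of non-punctual temporal operators [16].

Sections II and III give the setting. Section IV constructs the encoding, and Section V proves its optimality. Section VI compares it with [1], and Section VII concludes. The longer proofs are in the appendices.

## II. PRELIMINARIES

**Notation:** The Euclidean norm is $\|\cdot\|$, and $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$. A team trajectory is $Y=(y^1,\dots,y^L)$ with $y^\ell:[0,T]\to\mathbb R^3$. Every function on $[0,T]$ is extended to $[0,\infty)$ by holding its final value.

### A. Reference Trajectories

Let $\Delta t=T/N$. The set $\mathcal Y$ consists of the team trajectories with prescribed initial positions and velocities whose components are $\mathcal C^4$ splines with $N$ uniform Bézier segments of degree $n\ge5$ and satisfy
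$$\|\dot y^\ell(t)\|_\infty\le\bar v,\qquad\|\ddot y^\ell(t)\|_\infty\le\bar a,\qquad t\in[0,T].\tag{1}$$
This set is compact and convex. All results remain valid if (1) is imposed on the control points of the derivatives, as in [1].

### B. Signal Temporal Logic

A literal $\pi$ is the statement $\mu_\pi>0$, where
$$\mu_\pi=\operatorname{dist}(y^\ell,O)\qquad\text{or}\qquad\mu_\pi=\tfrac12\big(\|y^i-y^j\|-d\big).$$
Here $d\ge0$, and $O$ is a nonempty finite union of closed convex polyhedra. The first form covers avoiding a polytope, lying in its interior, and any conjunction or disjunction of such conditions on one agent. Formulas are generated by
$$\varphi::=\pi\mid\varphi_1\wedge\varphi_2\mid\varphi_1\vee\varphi_2\mid\square_I\varphi\mid\Diamond_I\varphi\mid\varphi_1\,\mathcal U_I\,\varphi_2,$$
with $I=[a,b]$ and $0\le a<b<\infty$.

The usual continuous-time semantics is used. In particular, $\varphi_1\mathcal U_I\varphi_2$ holds at $t$ if, for some $u\in t+I$, $\varphi_2$ holds at $u$ and $\varphi_1$ holds on $[t,u]$. Holding the final value agrees with the truncation in [1] when all intervals start at zero, as they do in its examples.

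Let $H_\varphi$ be the largest sum of right endpoints along a branch of the syntax tree. Let $w$ be the smallest of all interval lengths and positive left endpoints in $\varphi$, with $w=1$ if there are no intervals.

**Definition 1 (Chatter-free formula).**

- The *fast* formulas are defined inductively: literals, conjunctions and disjunctions with a fast operand, and $\varphi_1\mathcal U_{[0,b]}\varphi_2$ with $\varphi_1$ fast.
- An occurrence of a subformula is *sustained* if it is the operand of $\square$, the left operand of $\mathcal U$, or an operand of a sustained conjunction or disjunction.
- A formula is *chatter-free* if no sustained disjunction has two fast operands.

Every formula without $\vee$ is chatter-free, at any nesting depth. So is the response pattern $\square_I(\pi_1\vee\Diamond_J\pi_2)$. The formula $\square_I(\pi_1\vee\pi_2)$ is not, although two region literals of the same agent can first be merged into one.

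### C. Mixed-Integer Convex Sets

A set $\mathcal M\subseteq\mathcal Y$ is an *MICP set with $\nu$ integer variables* if
$$\mathcal M=\{Y:\ (Y,x,z)\in\mathcal K\text{ for some }x\in\mathbb R^p,\ z\in\mathbb Z^\nu\}$$
for some $p$ and some convex set $\mathcal K$. Two standard facts are needed.

**Lemma 1 (see [12]).** *(i) Among any $2^\nu+1$ points of such a set, two have their midpoint in the set. (ii) A union of $2^\nu$ convex subsets of $\mathcal Y$ is an MICP set with $\nu$ binary variables.*

For (i), two of the integer vectors agree modulo 2, so their midpoint is integral. For (ii), index the sets as $\mathcal M_z$ with $z\in\{0,1\}^\nu$ and take the convex hull of the sets $\mathcal M_z\times\{z\}$.

## III. PROBLEM STATEMENT

The specification is
$$\Phi=\varphi\wedge\bigwedge_{\pi\in\Pi}\square_{[0,T]}\pi ,$$
where the task $\varphi$ may be absent and the finite set $\Pi$ contains the obstacle and inter-agent literals. The required margin is a $\Lambda$-Lipschitz function $\gamma(t)\ge\gamma_c>0$. In [1], it is a tracking-error bound plus the physical margin $\gamma_c$.

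Write $Y\models_\gamma\Phi$ if $\Phi$ holds at time zero after each literal is replaced by $\mu_\pi(Y(t))\ge\gamma(t)$.

**Definition 2 (Encoding with gap $\varepsilon$).** An MICP set $\mathcal M\subseteq\mathcal Y$ encodes $\Phi$ with gap $\varepsilon>0$ if it has both of the following properties.

- *Soundness:* If $Y\in\mathcal M$, then every continuous $\tilde Y$ with $\|\tilde y^\ell(t)-y^\ell(t)\|\le\gamma(t)$ for all $\ell,t$ satisfies $\Phi$.
- *Completeness:* If $Y\in\mathcal Y$ and $Y\models_{\gamma+\varepsilon}\Phi$, then $Y\in\mathcal M$.

Soundness transfers the specification to the tracked trajectories. Completeness ensures that, for every cost, the optimum over $\mathcal M$ is at least as good as any plan with margin $\gamma+\varepsilon$.

*Objective 1:* Construct an encoding with gap $\varepsilon$, polynomial size, and few binary variables.

*Objective 2:* Bound the number of integer variables of every encoding from below, and determine how it depends on the separation norm and on the formula.

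## IV. ENCODING CONSTRUCTION

The binary variables describe a coarse copy of each agent's own trajectory. Given these copies, all clearance conditions are imposed by convex constraints.

### A. Quantized Trajectories

Fix an integer $M\ge1$ and put $h=T/M$. For each agent, set $q_{-1}=y(0)-h\dot y(0)$, $q_0=y(0)$, and
$$q_{k+1}=2q_k-q_{k-1}+\bar ah^2\sigma_k,\qquad\sigma_k\in\{\pm1,\pm3\}^3,\quad0\le k<M.\tag{2}$$
Let $q(t)$ be the piecewise-linear function with $q(kh)=q_k$. Each entry of $\sigma_k$ can be written as $4z+2z'-3$ with $z,z'$ binary. Hence $q(t)$ is affine in $6M$ binary variables.

**Lemma 2 (See Appendix I).** *For every $Y\in\mathcal Y$ and every agent, some choice of the $\sigma_k$ gives $\|y(t)-q(t)\|_\infty\le\frac98\bar ah^2$ for all $t$.*

### B. Convex Clearance Constraints

At a given time, introduce one scalar $\xi^\ell$ per agent, with
$$\xi^\ell+\|q^\ell\|^2\le2\,q^\ell\cdot y^\ell.\tag{3}$$
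The only nonlinear terms on the right are products of a binary variable and a bounded continuous variable. These have exact linear descriptions [17], so (3) becomes convex.

For a level $g\ge\gamma_c$, the *test* of an inter-agent literal is
$$\|y^i+y^j\|^2+(d+2g)^2\le2\xi^i+2\xi^j.\tag{4}$$
The test of a region literal requires, for each nonempty polyhedron $\{x:Ax\le c\}$ of $O$, a vector $\lambda\ge0$ with
$$\|y^\ell-A^\top\lambda\|^2+2c^\top\lambda+g^2\le\xi^\ell.\tag{5}$$
Both tests are convex quadratic and contain no integer variable.

**Lemma 3 (See Appendix I).**

*(i) Under (3), the test of $\pi$ implies $\mu_\pi\ge g$.*

*(ii) Suppose that (3) holds with equality and $\|y^\ell-q^\ell\|^2\le\gamma_c\varepsilon$ for all $\ell$. Then the test can be satisfied whenever $\mu_\pi\ge g+\varepsilon/2$. It can always be satisfied after $(d+2g)^2+4\gamma_c\varepsilon$ is added to its right side, with $d=0$ in (5).*

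The quantization error is of order $h^2$, and it enters the tests only through its square. This gives a gap of order $h^4$.

### C. Encoding STL Satisfaction

An *obligation* $(\psi,[s,s'],z)$ states that $\psi$ holds throughout $[s,s']$ if $z=1$. The following lemma adapts the variability arguments of [16].

**Lemma 4 (See Appendix II).** *For a chatter-free $\varphi$, there are a linear system in binary variables and time variables in $[0,H_\varphi]$, and a list of obligations on literals expressed in these variables. Their sizes depend only on the syntax tree and intervals of $\varphi$, and the following hold.*

*(i) If some solution meets all obligations, then $\varphi$ holds at time zero.*

*(ii) The converse holds whenever each literal is true on a closed set of times.*

**Theorem 1 (See Appendix III).** *Let $\varphi$ be chatter-free and $\varepsilon>0$. Put $H=\max\{T,H_\varphi\}$ and*
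$$M=\left\lceil T\left(\frac{4\bar a^2}{\gamma_c\varepsilon}\right)^{1/4}\right\rceil ,$$
*and let $S\ge2$ be the least power of two exceeding $4H(\sqrt3\bar v+\Lambda)/\varepsilon$. Then $\Phi$ has an encoding with gap $\varepsilon$ and at most*
$$6LM+C_\varphi\log_2S$$
*binary variables. The constant $C_\varphi$ depends only on the syntax tree and intervals of $\varphi$, and it is additive over top-level conjunctions. Apart from $Y\in\mathcal Y$, the constraints are linear or convex quadratic. Their total size is polynomial in $L$, $M$, $S$, $n$, $C_\varphi$ and the description of the literals.*

## V. LOWER BOUNDS

### A. Dependence on the Separation Norm

Let $\|\cdot\|_*$ be any norm on $\mathbb R^3$, scaled so that $\|x\|_\infty\le\|x\|_*\le\kappa\|x\|_\infty$. Its modulus of smoothness is
$$\varrho(\delta)=\max\left\{\frac{\|x+u\|_*+\|x-u\|_*}{2}-1:\ \|x\|_*=1,\ \|u\|_*=\delta\right\}.$$
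This function is convex and increasing, and
$$\sqrt{1+\delta^2}-1\le\varrho(\delta)\le\delta.\tag{6}$$
The left inequality holds in every normed space of dimension at least two [18] and is an equality for the Euclidean norm. The right one follows from the triangle inequality and is an equality for the $\ell_1$-norm.

Fix $r>0$. Let $\nu_*(\varepsilon)$ be the least $\nu$ such that, for all initial states, some MICP set with $\nu$ integer variables

- contains every $Y\in\mathcal Y$ with $\|y^i(t)-y^j(t)\|_*\ge r+\varepsilon$ for all $i<j$ and $t$, and
- contains only trajectories with $\|y^i(t)-y^j(t)\|_*\ge r$ for all $i<j$ and $t$.

**Theorem 2 (See Appendix IV).** *Define $\delta$ by $\varrho(\delta)=4\varepsilon/r$, and put $h_*=\sqrt{\delta r/\bar a}$. If $\delta\le1/4$ and $7\delta r\bar a\le\bar v^2$, then*
$$\left\lfloor\frac L2\right\rfloor\left\lfloor\frac{T}{27h_*+10\Delta t}\right\rfloor\ \le\ \nu_*(\varepsilon)\ \le\ 6L\left\lceil\frac{\sqrt{18\kappa}\,T}{h_*}\right\rceil.$$

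No bound on the size of the formulation is asserted for a general norm. Combining Theorem 2 with (6) gives the following.

**Corollary 1.** *Let $L\ge2$, let $\varepsilon$ be sufficiently small, and suppose $\Delta t\le h_*$. Then $\nu_*(\varepsilon)=\Theta(LT/h_*)$, with constants depending only on $\kappa$. For the Euclidean norm and the $\ell_1$-norm,*
$$\nu_2(\varepsilon)=\Theta\!\left(LT\Big(\frac{\bar a^2}{r\varepsilon}\Big)^{1/4}\right),\qquad\nu_1(\varepsilon)=\Theta\!\left(LT\Big(\frac{\bar a}{\varepsilon}\Big)^{1/2}\right),$$
*and every other norm lies between these two orders.*

Take a constant margin $\gamma$, and let $\Phi$ consist of all inter-agent literals with a common $d$. Soundness forces distances of at least $r=d+2\gamma$, since two agents can be translated toward each other. Completeness admits every plan whose distances are at least $r+2\varepsilon$. Thus $\nu_2(2\varepsilon)$ integer variables are necessary in the worst case. For sufficiently fine splines, the term $6LM$ in Theorem 1 therefore has the optimal dependence on $L$, $T$, $\bar a$ and $\varepsilon$.

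**Remark 1.** The lower bound also holds for one initial state that is independent of $\varepsilon$, after $T$ is reduced by $20(\max\{\sqrt{6r/\bar a},\,6r/\bar v\}+\Delta t)$. This is shown in Appendix IV.

### B. Dependence on the Formula

**Theorem 3 (See Appendix V).**

*(i) Every $\Phi$ has an encoding with gap $\varepsilon$ and $6L\lceil2T\sqrt{\bar a/\varepsilon}\,\rceil$ binary variables, with no bound asserted on its size.*

*(ii) Suppose that $\varphi$ is not chatter-free, $L\ge3$, $T\ge H_\varphi$, $\gamma$ is constant, and $\varepsilon\le\min\{\bar v^2/(4\bar a),\,\bar vw/2\}$. Then one can choose initial states and replace each occurrence of a literal in $\varphi$ by a half-space literal so that every encoding of the resulting formula with gap $\varepsilon$ has at least*
$$\left\lfloor\frac{w}{40\sqrt{\varepsilon/\bar a}+20\Delta t}\right\rfloor$$
*integer variables.*

Consequently, for a fixed $L\ge3$ and $T\ge H_\varphi$, a syntax tree admits $O(\varepsilon^{-1/4})$ integer variables uniformly over its predicates, the initial states and $N$ if and only if it is chatter-free. Otherwise its worst-case order is exactly $\varepsilon^{-1/2}$.

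## VI. COMPARISON

The clearance condition of [1] adds the displacements of both agents over a segment to their required distance. Two agents flying side by side along a coordinate axis at speed $\bar v$ therefore lose at least $2\bar v\Delta t$ of clearance. Its predicate encoding also reserves a margin of order $\bar a\Delta t^2$ on segments that use the full acceleration. This makes $\varepsilon=\bar a\Delta t^2$ a natural accuracy at which to compare, and for it Theorem 1 has
$$M=\big\lceil(4\bar aT^2/\gamma_c)^{1/4}\sqrt N\big\rceil .$$

The table lists the resulting orders for $L\ge2$ and $N\to\infty$, with the physical parameters fixed.

| Constraint and encoding | Gap | Integer variables |
|---|---|---|
| Clearance condition of [1], big-M form | $\ge2\bar v\Delta t$ | order $L^2N$ |
| $\ell_1$ separation, best possible | $\bar a\Delta t^2$ | $\Theta(LN)$ |
| Euclidean separation, best possible | $\bar a\Delta t^2$ | $\Theta(L\sqrt N)$ |
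| Euclidean separation, obstacles, and $O(L)$ fixed chatter-free tasks | $\bar a\Delta t^2$ | $O(L\sqrt N)$ |

The four tasks of [1], including the nested key–door task, contain no disjunction of the literals in Section II. The last row therefore applies to them. The comparison is asymptotic. It gives no saving for the few agents and segments simulated in [1], and it makes no claim about solver runtime.

## VII. CONCLUSION

For sufficiently fine splines with bounded velocity and acceleration, continuous-time Euclidean separation requires $\Theta(L\varepsilon^{-1/4})$ integer variables in the worst case. Obstacles and fixed chatter-free tasks can be added without changing this order. Using the $\ell_1$-norm, or leaving the chatter-free fragment, raises the worst-case exponent to $1/2$.

Completeness was measured by margins on individual literals, as in the encoding of [1]. Whether the exponent $1/4$ persists when all tube-robust plans for a temporal task must be retained is not settled here. The strength of the continuous relaxations also remains to be studied.

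## APPENDIX I: PROOFS OF LEMMAS 2 AND 3

**Lemma 2.** Work in one coordinate. Put $y_k=y(kh)$ for $k\ge0$ and $y_{-1}=q_{-1}$. By (1) and Taylor's formula, $D_k=y_{k+1}-2y_k+y_{k-1}$ satisfies $|D_k|\le\bar ah^2$ for $0\le k<M$. The errors $E_k=y_k-q_k$ obey $E_{-1}=E_0=0$ and
$$E_{k+1}=(2E_k-E_{k-1}+D_k)-\bar ah^2\sigma_k .$$
If $|E_k|,|E_{k-1}|\le\bar ah^2$, the bracket has modulus at most $4\bar ah^2$. Every point of $[-4,4]$ is within distance 1 of $\{\pm1,\pm3\}$, so some $\sigma_k$ gives $|E_{k+1}|\le\bar ah^2$. Finally, $y$ differs from its own linear interpolant by at most $\bar ah^2/8$. ∎

**Lemma 3.** Constraint (3) says that $\xi^\ell\le\|y^\ell\|^2-\|y^\ell-q^\ell\|^2$. Increasing $\xi^\ell$ preserves the tests, so equality may be assumed in both parts. By the parallelogram law, (4) is then equivalent to
$$\|y^i-y^j\|^2-(d+2g)^2\ge2\|y^i-q^i\|^2+2\|y^j-q^j\|^2.\tag{I.1}$$
For a nonempty polyhedron $P=\{x:Ax\le c\}$, quadratic programming duality gives
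$$\operatorname{dist}(y,P)^2=\max_{\lambda\ge0}\ \big(2\lambda^\top(Ay-c)-\|A^\top\lambda\|^2\big).$$
Thus (5) has a solution $\lambda\ge0$ if and only if
$$\operatorname{dist}(y^\ell,P)^2-g^2\ge\|y^\ell-q^\ell\|^2.\tag{I.2}$$
The right sides of (I.1) and (I.2) are nonnegative, which proves (i).

In (ii), these right sides are at most $4\gamma_c\varepsilon$ and $\gamma_c\varepsilon$, respectively. If $\mu_\pi\ge g+\varepsilon/2$, the left sides are at least $2\varepsilon(d+2g)\ge4\gamma_c\varepsilon$ and $g\varepsilon\ge\gamma_c\varepsilon$. In all cases they are at least $-(d+2g)^2$ and $-g^2$, which gives the last assertion. ∎

## APPENDIX II: PROOF OF LEMMA 4

Let $[\![\psi]\!]\subseteq[0,\infty)$ denote the truth set of $\psi$. Treat $\Diamond$ as an until whose left operand is always true and needs no obligation.

**Construction.** Let $m$ be an integer fixed below. Start from $(\varphi,[0,0],1)$ and expand each obligation $(\psi,[s,s'],z)$ until only literals remain.

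- For $\psi_1\wedge\psi_2$, pass the same interval and flag to both operands.
- For $\square_{[a,b]}\psi_1$, create $(\psi_1,[s+a,s'+b],z)$.
- For $\psi_1\vee\psi_2$, introduce times $s=s_0\le\dots\le s_m=s'$ and binary variables with $z_{k,1}+z_{k,2}\ge z$. Create $(\psi_i,[s_{k-1},s_k],z_{k,i})$ for $i=1,2$ and $1\le k\le m$.
- For $\psi_1\mathcal U_{[a,b]}\psi_2$, introduce times $s=s_0\le\dots\le s_m=s'$ and $u_k$ with $s_k+a\le u_k\le s_{k-1}+b$. Create $(\psi_2,[u_k,u_k],z)$ and $(\psi_1,[s_{k-1},u_k],z)$ for $1\le k\le m$.

All times lie in $[0,H_\varphi]$, and $s<s'$ is possible only at sustained occurrences. In each rule the new obligations imply the old one. For until, this is because $u_k\in t+[a,b]$ for every $t\in[s_{k-1},s_k]$. This proves (i).

For (ii), assume that the literals have closed truth sets. Since the time windows are compact, induction shows that all truth sets are closed.

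**Bounded variability.** We claim that if $\psi$ is not fast, the number of components of $[\![\psi]\!]\cap[0,H_\varphi]$ is bounded independently of the signal. The proof is by induction.

- For a conjunction or disjunction, neither operand is fast, and the two bounds add.
- For $\square_{[a,b]}\psi_1$, the complement of the truth set is a union of sets $[u-b,u-a]\cap[0,\infty)$. Distinct components are therefore at least $w$ apart.
- For $\psi_1\mathcal U_{[a,b]}\psi_2$, the truth set is the union of the sets $[u-b,u-a]\cap E$, where $E$ is a component of $[\![\psi_1]\!]$ and $u\in E\cap[\![\psi_2]\!]$. Each nonempty such set has length at least $w$ or contains $\min E$. It remains to bound the number of contributing components $E$ that meet $[0,H_\varphi]$. If $a>0$, each has length at least $a\ge w$. If $a=0$, then $\psi_1$ is not fast and induction applies. For $\Diamond$ there is only one $E$.

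Let $m_0$ be a common bound for these subformulas of $\varphi$, and set $m=\max\{2m_0+1,\,2\lceil H_\varphi/w\rceil\}$.

**Choice of the variables.** It suffices to expand each true obligation into true obligations. If $z=0$, take zero flags, equally spaced $s_k$, and $u_k=s_k+a$. This is feasible because the spacing is at most $w$. Now let $z=1$. Conjunction and $\square$ are immediate, as is disjunction when $s=s'$.

A disjunction with $s<s'$ is sustained, so one operand, say $\psi_2$, is not fast. Its truth set meets $[s,s']$ in at most $m_0$ intervals. The closures of the at most $m_0+1$ remaining intervals lie in the closed set $[\![\psi_1]\!]$. These intervals give the partition, padded with degenerate pieces if necessary.

For until, $\psi_1$ holds on all of $[s,s']$. Hence the compact set
$$W=\{u\in[s,s'+b]\cap[\![\psi_2]\!]:\ [s,u]\subseteq[\![\psi_1]\!]\}$$
meets $t+[a,b]$ for every $t\in[s,s']$. Starting from $s_0=s$, define
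$$u_k=\max\{u\in W:u\le s_{k-1}+b\},\qquad s_k=\min\{u_k-a,\,s'\}.$$
Then $s_k\ge s_{k-1}$, and the constraints on $u_k$ and the new obligations hold.

Suppose $s_k<s'$. For $t\in(s_k,s']$, any point of $W\cap(t+[a,b])$ exceeds $u_k$ and therefore exceeds $s_{k-1}+b$. Letting $t\downarrow s_k$ gives a point of $W$ in $[s_{k-1}+b,\,s_k+b]$. Consequently $s_{k+1}\ge\min\{s_{k-1}+w,\,s'\}$, and so $s_m=s'$. ∎

## APPENDIX III: PROOF OF THEOREM 1

Divide $[0,H]$ into cells $[\tau_j,\tau_{j+1}]$ with $\tau_j=jH/S$, for $0\le j<S$. The function $f_\pi(t)=\mu_\pi(Y(t))-\gamma(t)$ is $(\sqrt3\bar v+\Lambda)$-Lipschitz, so it varies by less than $\varepsilon/4$ on each cell.

**Construction.** Introduce (2) for every agent and (3) at every $\tau_j$. The test of $\pi$ on cell $j$ is its test at time $\tau_j$ with $g=\gamma(\tau_j)+\varepsilon/4$. For $\pi\in\Pi$, impose this test on every cell.

Next, add the system of Lemma 4, separately for each top-level conjunct of $\varphi$. For each literal obligation $(\pi,[s,s'],z)$, select a cell containing $s$ by continuous weights $\beta_j\ge0$, as in [7]:
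$$\sum_j\beta_j=1,\qquad\sum_j\beta_j\operatorname{bin}(j)\in\{0,1\}^{\log_2S},\qquad\sum_j\beta_j\tau_j\le s\le\sum_j\beta_j\tau_{j+1}.$$
The binary expansions $\operatorname{bin}(j)$ are distinct vertices of a cube, so $\beta$ is a unit vector. Select a cell containing $s'$ by weights $\beta'$ in the same way, and require $\sum_jj\beta_j\le\sum_jj\beta_j'$. Then
$$\chi_j=\sum_{k\le j}\beta_k-\sum_{k<j}\beta_k'$$
equals one from the first selected cell through the second, and zero elsewhere. On every cell $j$, impose the test of $\pi$ with
$$\big((d+2g)^2+4\gamma_c\varepsilon\big)(2-z-\chi_j)$$
added to its right side.

The binary variables are the $6LM$ from (2), those of Lemma 4, and $2\log_2S$ per literal obligation. There are $O(LMS)$ products in (3), and $S$ tests for each obligation and each member of $\Pi$. This gives the stated count and size.

**Soundness.** Suppose that $\pi$ is required at time $t$, either by $\Pi$ or by an obligation with $z=1$. Then $t$ lies in a cell $j$ where the unrelaxed test holds. Lemma 3(i) gives $f_\pi(\tau_j)\ge\varepsilon/4$, so $f_\pi(t)>0$. Moving each agent by at most $\gamma(t)$ changes $\mu_\pi$ by at most $\gamma(t)$. Hence $\pi$ holds at $t$ for every $\tilde Y$ in Definition 2, and Lemma 4(i) shows that $\tilde Y$ satisfies $\Phi$.

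**Completeness.** Let $Y\models_{\gamma+\varepsilon}\Phi$. Choose the $q^\ell$ by Lemma 2 and take equality in (3). By the choice of $M$,
$$\|y^\ell-q^\ell\|^2\le3\left(\tfrac98\right)^2\bar a^2h^4\le4\bar a^2h^4\le\gamma_c\varepsilon.$$
Apply Lemma 4(ii) to the closed truth sets $\{t:f_\pi(t)\ge\varepsilon\}$. For each endpoint, select the first cell containing it. Every cell with an unrelaxed test then contains a time with $f_\pi\ge\varepsilon$. Thus $f_\pi(\tau_j)\ge3\varepsilon/4$, that is, $\mu_\pi\ge g+\varepsilon/2$ at $\tau_j$. By Lemma 3(ii), all tests can be satisfied, including the relaxed ones. ∎

## APPENDIX IV: PROOF OF THEOREM 2

**Admissible legs.** Let $B_k$ be the cardinal B-spline of degree $k$, supported on $[0,k+1]$, and put $\theta(s)=\int_0^sB_4$. Then $\theta$ is a nondecreasing $\mathcal C^4$ quintic spline with integer knots. It equals 0 for $s\le0$ and 1 for $s\ge5$. Since $0\le B_k\le1$ and $\theta''(s)=B_3(s)-B_3(s-1)$, both $|\theta'|$ and $|\theta''|$ are at most 1.

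Let $\|p'-p\|_\infty\le D$, and let $h\ge\max\{\sqrt{D/\bar a},\,D/\bar v\}$ be a multiple of $\Delta t$. The *leg*
$$t\mapsto p+\theta(t/h)(p'-p)$$
moves along the segment $[p,p']$ in time $5h$ and satisfies (1). Its first four derivatives vanish at both ends, so legs and periods of hovering concatenate to admissible splines. The Bézier coefficients of a B-spline on a refined partition also lie in $[0,1]$. Hence the control-point form of (1) holds as well.

**Three waypoints.** Write $\varrho=\varrho(\delta)$ and $R=r+\varepsilon$. By (6), $\varrho\le1/4$, so $R\le17r/16$. Let $x,u$ attain the maximum defining $\varrho$, and put
$$\alpha_\pm=\|x\pm u\|_*\in[1-\delta,1+\delta],\qquad p_\pm=\frac{R(x\pm u)}{\alpha_\pm},\qquad p_0=\frac{Rx}{1-2\delta}.$$
These points have three properties.

(a) *They are close.* We have $\|p_\pm-Rx\|_*\le R|1-\alpha_\pm|+R\delta\le2\delta R$ and $\|p_0-Rx\|_*\le4\delta R$. Thus $\|p_\pm-p_0\|_\infty\le7\delta r$.

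(b) *The segments $[p_0,p_\pm]$ have norm at least $R$ throughout.* Let $\zeta_\pm$ be a linear functional of dual norm one with $\zeta_\pm(x\pm u)=\alpha_\pm$. Then $\zeta_\pm(p_\pm)=R$. Also $\zeta_\pm(x)\ge1-2\delta$, so $\zeta_\pm(p_0)\ge R$.

(c) *The midpoint of $p_+$ and $p_-$ has norm less than $r$.* The function $G(\lambda)=R-\|\lambda p_++(1-\lambda)p_-\|_*$ is concave and nonnegative on $[0,1]$. At $\lambda_0=\alpha_+/(\alpha_++\alpha_-)$, the convex combination equals $Rx/(1+\varrho)$. Therefore
$$G(\tfrac12)\ge\frac{G(\lambda_0)+G(1-\lambda_0)}2\ge\frac{R\varrho}{2(1+\varrho)}>\frac{r\varrho}4=\varepsilon .$$

**Lower bound.** Form $\lfloor L/2\rfloor$ pairs, and park any remaining agent far away. In pair $j$, one agent hovers at $10rj\,e_3$ and the other starts at rest at relative position $p_0$.

Let $h$ be the least multiple of $\Delta t$ with $h\ge\sqrt7h_*$. By (a) and $7\delta r\bar a\le\bar v^2$, this step is admissible for legs between $p_0$ and $p_\pm$. Each moving agent makes $k=\lfloor T/(10h)\rfloor$ synchronized round trips from $p_0$, choosing $p_+$ or $p_-$ freely on each trip, and then hovers.

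This gives $2^{k\lfloor L/2\rfloor}$ team trajectories with the same initial state. Distances within a pair are at least $R$ by (b). Distances between pairs are at least $4r$, since all relative positions have $\ell_\infty$-norm at most $3r$. Every encoding must therefore contain all these trajectories.

Any two of them differ on some trip of some pair. At the turning time of that trip, their midpoint violates separation by (c). Lemma 1(i) gives $\nu\ge k\lfloor L/2\rfloor$. Since $10h\le27h_*+10\Delta t$, the lower bound follows.

For Remark 1, start each moving agent at relative position $3re_1$. It reaches $p_0$ by at most three legs on the surface $\|x\|_\infty=3r$ and one radial leg. These legs keep the norm at least $R$ and have $D\le6r$. Begin the round trips afterward.

**Upper bound.** Use (2) with $M=\lceil\sqrt{18\kappa}\,T/h_*\rceil$, and fix an assignment of the $6LM$ binary variables. For each pair and time, put $q=q^i(t)-q^j(t)$ and choose a functional $\zeta$ of dual norm one with $\zeta(q)=\|q\|_*$. Require
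$$\zeta\big(y^i(t)-y^j(t)\big)\ge r .$$
These linear conditions define a convex subset of $\mathcal Y$ and imply separation $r$. By Lemma 1(ii), it remains to show that the union of these sets contains every $Y$ with separation $r+\varepsilon$.

For such a $Y$, take the assignment from Lemma 2. Put $x=y^i(t)-y^j(t)$ and $u=x-q$. Then
$$\|u\|_*\le2\kappa\cdot\tfrac98\bar a(T/M)^2\le\delta r/8,\qquad\|q\|_*\ge r/2 .$$
We have $\|q-u\|_*\ge\zeta(q-u)=2\|q\|_*-\zeta(x)$. Together with the definition of $\varrho$, this gives
$$\|x\|_*-\zeta(x)\le2\|q\|_*\,\varrho\!\left(\frac{\|u\|_*}{\|q\|_*}\right)\le r\varrho(\delta/4)\le\frac{r\varrho(\delta)}4=\varepsilon.$$
The last two inequalities use that $\varrho$ is increasing and convex with $\varrho(0)=0$. Hence $\zeta(x)\ge r$. ∎

## APPENDIX V: PROOF OF THEOREM 3

**Part (i).** Use (2) with $M=\lceil2T\sqrt{\bar a/\varepsilon}\,\rceil$. For each assignment, consider the convex set of $Y\in\mathcal Y$ obeying the bound in Lemma 2. These sets cover $\mathcal Y$. In any two members of one set, the positions of each agent differ by at most $2\sqrt3\cdot\frac98\bar ah^2<\varepsilon$ at all times.

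Keep the sets that contain some $Y\models_{\gamma+\varepsilon}\Phi$. Their union is complete. A $\gamma$-perturbation of any member of a kept set stays strictly within $\gamma+\varepsilon$ of such a $Y$, so it satisfies $\Phi$. The union is therefore sound, and Lemma 1(ii) applies.

**Part (ii).** Since speeds are bounded, a distant half-space gives a literal that is always true or always false, both with margin $\gamma+\varepsilon$ and after any $\gamma$-perturbation. Any subformula can be made constantly true or constantly false by doing this to all its literals.

*Reduction of the formula.* Choose a sustained disjunction with two fast operands. In each operand, follow the definition of "fast" down to a literal, and call these occurrences $\pi_1,\pi_2$. Along both paths, make the other operand of each $\vee$ false, and that of each $\wedge$ or $\mathcal U$ true. Since $\psi\,\mathcal U_{[0,b]}\mathrm{True}\equiv\psi$, the disjunction becomes $\pi_1\vee\pi_2$.

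Treat its Boolean ancestors in the same way, up to the nearest temporal ancestor $\chi$. Because the disjunction is sustained,
$$\chi\equiv\square_{[a,b]}(\pi_1\vee\pi_2)\qquad\text{or}\qquad\chi\equiv(\pi_1\vee\pi_2)\,\mathcal U_{[a,b]}\,\psi'.$$
Apply the same substitutions to the other operands of all ancestors of $\chi$. We have $\mathrm{True}\,\mathcal U_I\psi\equiv\Diamond_I\psi$ and $\psi\,\mathcal U_{[a',b']}\mathrm{True}\equiv\square_{[0,a']}\psi$, the latter being $\psi$ when $a'=0$. Thus $\varphi$ becomes a chain of $\Diamond$ and $\square$ operators applied to $\chi$.

Let $t_0$ be the sum of the right endpoints of the $\Diamond$ operators and the left endpoints of the $\square$ operators in this chain. Then $t_0+b\le H_\varphi\le T$. Induction along the chain gives
$$\chi\text{ true on }[t_0,\infty)\ \Rightarrow\ \varphi\text{ true at }0,\qquad\chi\text{ false on }[0,t_0]\ \Rightarrow\ \varphi\text{ false at }0.\tag{V.1}$$

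*The trajectories.* Let $\pi_i$ say that the first coordinate $y_1^i$ of agent $i$ is positive, for $i=1,2$. In the coordinates $(y_1^1-\gamma,\,y_1^2-\gamma)$, take
$$p_0=(\varepsilon,\varepsilon),\qquad p_+=(\varepsilon,-3\varepsilon),\qquad p_-=(-3\varepsilon,\varepsilon).$$
Let $h$ be the least multiple of $\Delta t$ with $h\ge2\sqrt{\varepsilon/\bar a}$. The legs of Appendix IV between $p_0$ and $p_\pm$ are admissible because $4\varepsilon\bar a\le\bar v^2$.

Put $k=\lfloor w/(20h)\rfloor$, and assume $k\ge1$, since otherwise there is nothing to prove. For each word in $\{+,-\}^k$, perform the corresponding round trips from $p_0$ and repeat them periodically up to time $T$. Unless specified below, all other coordinates are constant.

On each of these $2^k$ trajectories, $\pi_1\vee\pi_2$ holds at all times with margin $\gamma+\varepsilon$. Now take the midpoint of two of them and translate every agent by $-\gamma e_1$. Call the result $\tilde Y$. Once in every period, $\tilde y_1^1=\tilde y_1^2=-\varepsilon$. The period is at most $w/2$, so for $\tilde Y$ the disjunction fails somewhere in every closed subinterval of $[0,T]$ of length $w/2$.

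*The always case.* Here $\chi$ holds everywhere with margin $\gamma+\varepsilon$ on the original trajectories. It fails throughout $[0,t_0]$ on $\tilde Y$.

*The until case.* Suppose that all literals of $\psi'$ hold exactly at the times $t\ge t_1$. Then $\psi'$ holds exactly at the times $t\ge t_1-D$, where $D\in[0,H_{\psi'}]$ does not depend on $t_1$. Indeed, $D=0$ for a literal, and the operators $\wedge$, $\vee$, $\square_{[a',b']}$, $\Diamond_{[a',b']}$, $\mathcal U_{[a',b']}$ give, respectively,
$$\min\{D_1,D_2\},\quad\max\{D_1,D_2\},\quad a'+D_1,\quad b'+D_1,\quad\min\{D_1,b'+D_2\}.$$

Set $t_1=t_0+b+D\le H_\varphi\le T$. Replace every literal of $\psi'$ by $y_1^3>0$, and in all $2^k$ trajectories let
$$y_1^3(t)=\gamma+\varepsilon+\bar v(t-t_1),\qquad t\in[0,T].$$
With margin $\gamma+\varepsilon$, the formula $\psi'$ holds from time $t_0+b$ onward, so $\chi$ holds on $[t_0,\infty)$.

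On $\tilde Y$, the formula $\psi'$ fails before time $t_0+b-\varepsilon/\bar v$, which is at least $t_0+w/2$. For $t\le t_0$, the until would therefore require $\pi_1\vee\pi_2$ throughout $[t,t+w/2]$. This is impossible, so $\chi$ fails on $[0,t_0]$.

*Conclusion.* In both cases, (V.1) and completeness place all $2^k$ trajectories in the encoding, while (V.1) and soundness exclude all their pairwise midpoints. Lemma 1(i) gives $\nu\ge k$. Since $20h\le40\sqrt{\varepsilon/\bar a}+20\Delta t$, the stated bound follows. ∎
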